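# Learning a Continuous MDP Homomorphism onto a Linear Quadratic Regulator Has Quasi-Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An MDP homomorphism compresses a control problem by encoding its states and relabelling its actions, with a different relabelling at each state. We determine, up to a constant in the exponent, how many episodes are needed to exploit an unknown homomorphism onto a linear quadratic regulator. The learner is given a class $\Phi$ of encoders that contains the true one. It has no exploratory data, no simulator and no model of the information that the encoders discard. Let $\Lambda$ be the product of the two dimensions, the horizon and a conditioning bound. We give an actor-critic algorithm that finds an $\varepsilon$-optimal policy in $\Lambda^{O(\log\Lambda)}\varepsilon^{-O(1)}\log|\Phi|$ episodes, for smooth nonlinear action encoders. We then prove that $\Lambda^{\Omega(\log\Lambda)}$ episodes are necessary, even when each action encoder is an orthogonal matrix applied to a clipped action. Without action relabelling, polynomially many episodes suffice. Homomorphisms are therefore superpolynomially harder to learn than bisimulations, but the gap is only quasi-polynomial.

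## 1 Introduction

MDP homomorphisms [1] generalize bisimulation by allowing equivalent states to match their actions in a state-dependent way. Rezaei-Shoshtari et al. [2] extended them to continuous spaces, proved a policy gradient theorem on the abstract MDP, and proposed an algorithm that learns the homomorphism and the policy together. Their theorems, and those of the follow-up [3], take the homomorphism as given. The cost of learning it was left open.

A small abstract MDP does not by itself make learning easy. Already with two abstract states per step, a learner may need nearly as many episodes as there are candidate encoders [4]. We therefore study the basic abstract MDP of continuous control, the linear quadratic regulator. The actual MDP may still be nonlinear and have arbitrary observations and distractors. We answer three questions.

**Can a policy be learned without knowing the homomorphism?** Yes, in quasi-polynomially many episodes. The obstacle is that a critic is trained on rollouts of an actor that relies on the same unknown encoders. Errors can then be amplified at every step of the horizon. We replace induction over time by a continuation in the weight of the state cost, which needs only logarithmically many stages.

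**Is the quasi-polynomial overhead necessary?** Yes. We construct candidates whose optimal actions differ at the first step, but whose predicted costs agree in all but a quasi-polynomially small fraction of episodes.

**Which part of the homomorphism causes the overhead?** The action encoder does. If all candidates leave actions unchanged, the sample complexity is polynomial.

Our contributions are:

1. An upper bound of $\Lambda^{O(\log\Lambda)}\varepsilon^{-O(1)}\log|\Phi|$ episodes (Theorem 1).
2. A lower bound of $\Lambda^{\Omega(\log\Lambda)}$ episodes against every learner (Theorem 2).
3. A superpolynomial separation between state abstraction and state-action abstraction (Theorems 2 and 3).

## 2 Background

### 2.1 Continuous MDP Homomorphisms

We consider episodic MDPs with horizon $H\ge2$, a standard Borel state space and action space $\mathbb R^m$. The state includes the time $t$. We use costs $c(s,a)$ in place of rewards, and write $J(\pi)$ for the expected total cost and $J^*$ for its infimum.

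**Definition 1 (Continuous MDP homomorphism [2]).** A homomorphism onto an abstract MDP consists of measurable maps $f$ and $g_s$ onto the abstract states and actions, such that for all $s,a$:

- *Invariance of cost:* $c(s,a)=\bar c(f(s),g_s(a))$.
- *Equivariance of transitions:* if $s'$ follows $(s,a)$, then $f(s')$ has the law of the abstract state that follows $(f(s),g_s(a))$.

We take the abstract state space to be the range of $f$. The definition constrains only the law of $f(s')$. The rest of $s'$ may depend on $(s,a)$ in any way.

### 2.2 The Learning Problem

Fix $L\ge1$ and write $|z|_C^2=z^\top Cz$.

**Assumption 1 (Abstract MDP).** The abstract MDP is a regulator with states in $\mathbb R^n$ and actions in a subset of $\mathbb R^m$:
$$z_{t+1}=A_tz_t+B_tu_t+w_t,\qquad \bar c_t(z,u)=|z|^2_{C_t}+|u|^2_{D_t}.$$
The noises $w_t$ are independent and have mean zero. Moreover $0\preceq C_t\preceq LI$ and $I/L\preceq D_t\preceq LI$. The quantities $|z_1|$, $|w_t|$, $\|B_t\|$ and $\|A_{t'}\cdots A_t\|$, for $t\le t'$, are at most $L$.

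**Assumption 2 (Encoders).** The learner has a finite class $\Phi$ of pairs $(f,g)$. Each $g_s$ is a $C^3$ diffeomorphism of $\mathbb R^m$ with
$$|g_s(0)|,\ \|\nabla g_s\|,\ \|\nabla^2g_s\|,\ \|\nabla^3g_s\|,\ \|\nabla(g_s^{-1})\|\le L .$$
For some $(f,g)\in\Phi$, the MDP has a homomorphism onto the regulator whose state encoder is $f$ and whose action encoder equals $g_s$ on the ball $|a|\le U$. Here $U\ge9H^2L^5$.

Outside the ball the true action encoder is unrestricted. For example, actuators may saturate. Assumption 1 allows open-loop dynamics that grow polynomially, such as the double integrators produced by feedback linearization.

The learner knows $\Phi,n,m,H,L$, but not the regulator. At each step it sees $s_t$, plays $a_t$ and observes $y_t=c(s_t,a_t)+\nu_t$. The noise $\nu_t$ has conditional mean zero and $|\nu_t|\le L$. After $N$ episodes the learner outputs a policy $\hat\pi$. The size of the problem is
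$$\Lambda=nmHL.$$

## 3 Continuation of Homomorphic Critics

For $\lambda\in[0,1]$, consider the unconstrained regulator with cost $\lambda|z|^2_{C_t}+|u|^2_{D_t}$. Let $P_t^\lambda$ be its Riccati matrices, with $P^\lambda_{H+1}=0$. For $s$ at time $t$, put $z=f(s)$, $u=g_s(a)$ and
$$Q^\lambda(s,a)=\lambda|z|^2_{C_t}+|u|^2_{D_t}+|A_tz+B_tu|^2_{P^\lambda_{t+1}},$$
$$V^\lambda(s)=\min_aQ^\lambda(s,a)=|z|^2_{P_t^\lambda},\qquad \ell^\lambda=Q^\lambda-V^\lambda .$$
These are the optimal value functions up to constants due to the noise. By the chain rule, $\nabla_aQ^\lambda$ is the abstract action gradient multiplied by $\nabla g_s$, as in the homomorphic policy gradient [2].

The critic $Q^0$ is the immediate action cost, so it can be learned without rollouts. The critic $Q^1$ is the one we need. The next lemma shows that each critic is nearly a linear combination of critics whose weights are smaller by a constant factor. The coefficients do not depend on the regulator or on the encoders.

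**Lemma 1 (Extrapolation).** Let $\kappa=HL^3$. The map $\lambda\mapsto P_t^\lambda$ is nondecreasing and $\kappa$-Lipschitz, with $P_t^0=0$. For $0<b\le1/4$, $d\ge1$ and $i=1,\dots,d$, put
$$\lambda_i=\lambda\Big(1-b\,\frac{d+i}{d}\Big),\qquad c_i=\prod_{j\in[d],\,j\ne i}\frac{d+j}{j-i}.$$
Then $\sum_i|c_i|\le11^d$ and $\big\|P_t^\lambda-\sum_ic_iP_t^{\lambda_i}\big\|\le\kappa(4b)^d$.

The proof, in Appendix B.1, bounds the derivatives of $P_t^\lambda$ in $\lambda$.

Extrapolation magnifies errors by $11^d$. This is affordable because a gradient error $\tau$ makes the actor suboptimal by only about $\tau^2$. Small errors therefore do not accumulate. Only the probability of a large error is amplified, by a polynomial factor at each stage.

## 4 A Homomorphic Actor-Critic Algorithm

A hypothesis $\theta\in\Theta$ is a pair in $\Phi$ together with a regulator from a finite net. It defines critics $Q_\theta^\lambda$. The algorithm maintains a distribution $p$ on $\Theta$, initially uniform. Appendix A specifies the net and two bounds $Z,\beta=(HL)^{O(1)}$. Put
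$$Y=5L^2\sqrt\kappa,\qquad U_0=8H^2L^5,\qquad b=11^{-10}/4,\qquad\tau_*=\Lambda^{-c},$$
where $c$ is a large absolute constant.

The algorithm is recursive. At depth $j$ it uses the accuracy
$$\tau_j=\tau_*^{(10/9)^{\max(j_*-j,0)}},$$
where $j_*\ge0$ is the least integer for which $\tau_0\le\varepsilon$. The largest depth is $K=j_*+\lceil2b^{-1}\log(1/\tau_*)\rceil$. In the first three paragraphs below, $j$ is fixed and $\tau=\tau_j$.

**Forecasting Gradients.** A *query* is a triple $x=(s,a,\lambda)$. Hypothesis $\theta$ is *awake* at $x$ if $|f_\theta(s)|\le Z$ and $Q_\theta^\lambda(s,a)^{1/2}\le tY+1$, where $t$ is the time of $s$. It then proposes $v_\theta=\nabla_aQ^\lambda_\theta(s,a)$. The forecast $\hat v$ is the least-norm minimizer of
$$v\mapsto\sum_{\theta\text{ awake}}p(\theta)\,(|v_\theta-v|-\tau)_+^2 .$$
Let $\delta_\theta=(1-\tau/|v_\theta-\hat v|)_+(v_\theta-\hat v)$ for awake $\theta$, and $\delta_\theta=0$ otherwise. The first-order condition for $\hat v$ is $\sum_\theta p(\theta)\delta_\theta=0$.

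**The Actor.** Given $s$ and a target weight $\lambda$, the actor starts from $a=0$ and takes $2I$ steps, where $I=\lceil\tau^{-3}\rceil$. Step $i$ queries $(s,a,\lambda(i-I)_+/I)$ and replaces $a$ by the projection of $a-\hat v/\beta$ onto the ball of radius $U_0$. The actor returns the final $a$. Thus it first minimizes the immediate cost, then tracks the minimizer as the weight grows. This requires no interaction with the MDP.

**Testing a Query.** To test $x=(s,a,\lambda)$ at time $t$, draw $\xi$ uniformly from $\{\pm e_1,\dots,\pm e_m\}$ and play $a+\rho\xi$, with $\rho=\tau^{3/5}$.

If $t=H$, or if $j\ge j_*$ and $\lambda\le\tau^2$, set $\hat y=y_t$. Otherwise choose nodes as follows.

- If $j<j_*$, take $d=1$, $\lambda_1=\lambda$ and $c_1=1$.
- If $j\ge j_*$, take those of Lemma 1 with $d=\lceil\log(1/\tau)/(5\log11)\rceil$.

Draw $i\in[d]$ and $t'\in\{t+1,\dots,H\}$ uniformly, and toss a fair coin. Perform a *rollout* at depth $j+1$: use the actor with weight $\lambda_i$ before time $t'$, and at time $t'$ use weight $\lambda_i$ on heads and weight $0$ on tails. Set
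$$\hat y=y_t+2d(H-t)\,c_i\times\begin{cases}y_{t'}&\text{on heads},\\-(1-\lambda_i)\,y_{t'}&\text{on tails}.\end{cases}$$
The tails branch measures the state cost, so that it can be reweighted. The test returns $\hat g=m\hat y\,\xi/\rho$.

**Training.** In each episode, draw a depth $j\in\{0,\dots,K\}$ with probabilities satisfying $\omega_{j+1}=4\tau_{j+1}^{-8}\omega_j$. Run the depth-0 actor with weight 1, and select one of its queries by drawing a time in $[H]$ and a step index uniformly in advance. If $j>0$, begin testing that query and select a query of its rollout in the same way. Repeat until a query of depth $j$ is selected. Test it, and update
$$p(\theta)\leftarrow p(\theta)\Big(1+\tfrac12\tau_j^2\,\langle\delta_\theta,\hat g-\hat v\rangle\Big).\tag{1}$$
If a selected query does not exist, make no update. Remaining steps use the action 0.

The output $\hat\pi$ is the depth-0 actor with weight 1, using the distribution $p$ from the start of a uniformly random training episode.

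**Theorem 1 (Upper Bound).** There is an absolute constant $C$ such that, under Assumptions 1 and 2 and for $\varepsilon\in(0,1)$, the algorithm satisfies $\mathbb E\,J(\hat\pi)\le J^*+\varepsilon$ whenever
$$N\ge\Lambda^{C\log\Lambda}\,\varepsilon^{-C}\log(2|\Phi|).$$

The proof is in Appendix B.2. It shows that errors at depth $j$ raise the weight of the true hypothesis, unless they are explained by errors at depth $j+1$. The probabilities $\omega_j$ make these terms telescope.

## 5 The Price of Action Abstraction

The number of stages in Section 4 is logarithmic, and each loses a polynomial factor. We now show that the resulting bound has the right form.

**Theorem 2 (Lower Bound).** Let $k\ge2$, $H=k+1$, $L=4^k$ and $U\ge9H^2L^5$. There are a class $\Phi$ and a family of MDPs satisfying Assumptions 1 and 2, with
$$n,\ m,\ \log|\Phi|\le2^{O(k)}U^2,$$
such that every learner using $N\le2^{k^2-3}$ episodes has $\mathbb E\,J(\hat\pi)\ge J^*+1/32$ on some member of the family.

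All members share the same transition kernel and the same regulator, and their costs are observed exactly. Each action encoder clips the action to norm $U$ and applies an orthogonal matrix.

The proof is in Appendix B.3. The abstract state has two halves. Each candidate believes that the first half carries one more unit of squared norm than it does in a common reference process. Its action encoder places that excess in a secret direction, which the learner's actions barely touch.

The dynamics then reduce the disagreement to at most $2^{-k}$, and the noise rounds it to 0 or 1. After $k$ steps it survives with probability at most $2^{-k^2}$. A controller that knows the secret direction still gains a constant at the first step.

The construction needs the action encoder, as the next result shows.

**Theorem 3 (State Abstraction).** Suppose in addition that every $g_s$ in $\Phi$ is the identity. Then $(\Lambda/\varepsilon)^{O(1)}\log(2|\Phi|)$ episodes suffice for $\mathbb E\,J(\hat\pi)\le J^*+\varepsilon$.

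The proof, in Appendix B.4, uses open-loop rollouts. With identity encoders these are also open-loop in the abstract MDP, so no recursion is needed.

Taking $U=9H^2L^5$ in Theorem 2 gives $\log\Lambda=\Theta(k)$ and $\log|\Phi|\le\Lambda^{O(1)}$. This yields our main conclusion.

**Corollary.** Fix $\varepsilon=1/40$. Over problems of size at most $\Lambda$, the worst-case number of episodes per unit of $\log(2|\Phi|)$ is $\Lambda^{\Theta(\log\Lambda)}$. It is $\Lambda^{O(1)}$ when actions are not relabelled.

## 6 Related Work

**Homomorphisms and Latent Dynamics.** The closest positive result is that of Mhammedi et al. [5]. They learn a stable, controllable regulator with Gaussian noise from nonlinear observations, in polynomially many episodes and with a regression oracle. Their actions are not relabelled, and each observation is drawn afresh given the latent state. Theorem 3 is a counterpart of their result without the second condition, for bounded noise and without oracle efficiency. Theorem 2 shows that the first condition cannot simply be removed.

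Song et al. [6] and Amortila et al. [7] treat more general latent dynamics, also with fresh emissions and shared actions. Tian et al. [8] learn representations from costs when observations are linear. Mazouz et al. [9] study the sample complexity of equivariant learning.

**Error Amplification.** Modi et al. [4] prove the hardness of selecting among finite abstractions. Amplification of errors along the horizon underlies the lower bounds of Weisz et al. [10] and the study of policy learning with resets in [11, 12]. Theorem 2 differs in that the abstract problem is a known regulator with strictly convex action costs. Laidlaw et al. [13] also relate sample complexity to a planning depth smaller than the horizon.

**Algorithmic Ingredients.** Continuation in the discount factor has been used to stabilize linear systems [14]. Our algorithm also uses one-point gradient estimates [15], the multiplicative update of [16], sleeping experts [17] and training on the learner's own states [18]. Ignoring small disagreements to control misspecification is close in spirit to [19].

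## 7 Conclusion

We showed that learning under an unknown homomorphism onto a regulator has quasi-polynomial sample complexity, and that state-dependent action encoders are the reason it is not polynomial.

The results have several limits. The algorithm enumerates its hypotheses, and its constants are large and not optimized. It guarantees a good policy rather than recovery of the encoders. We assume bounded noise, and exponentially unstable dynamics make $L$ exponentially large. Finally, the lower bound uses saturating actuators. If the encoders must be regular on all of $\mathbb R^m$, its proof covers only learners whose actions have norm at most $U$, such as ours.

## Appendix A: Constants and Conditions

We write $X\lesssim X'$ if $X\le\Lambda^{O(1)}X'$, with an absolute exponent that does not depend on $c$. The constant $c$ in $\tau_*=\Lambda^{-c}$ is chosen last. Any hidden factor is then smaller than $\tau_j^{-1/100}$ for every $j$.

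**Bounded Region.** The algorithm only plays actions of norm at most $U_0+1\le U$. Hence every state it visits satisfies
$$|f(s)|\le Z:=L^2+HL\big(L^2(U_0+2)+L\big).$$
Choose $\beta=(HL)^{O(1)}$ so that the following hold for every admissible regulator and every pair in $\Phi$, whenever $|f(s)|\le Z$ and $|a|\le U_0+1$:
$$Q^\lambda,\ 4|\nabla_aQ^\lambda|,\ \|\nabla_a^2Q^\lambda\|,\ \|\nabla_a^3Q^\lambda\|\le\beta,$$
$$|\ell^\lambda-\ell^{\lambda'}|\le\beta|\lambda-\lambda'|,\qquad|\nabla_aQ^\lambda|^2\ge\ell^\lambda/\beta.$$
The first two conditions follow from Lemma 1 and the chain rule. For the last, write $\ell^\lambda=|g_s(a)-u^*|_G^2$, where $u^*$ is the optimal abstract action and $G=D_t+B_t^\top P^\lambda_{t+1}B_t\succeq I/L$. The singular values of $\nabla g_s$ are at least $1/L$, so $|\nabla_a\ell^\lambda|^2\ge4\ell^\lambda/L^3$.

Every forecast satisfies $|\hat v|\le\beta/4$, because projecting onto the convex hull of the proposals does not increase the objective that defines it.

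**The Net.** The admissible tuples $(A_t,B_t,C_t,D_t,\lambda\mapsto P_t^\lambda)_t$ are bounded and Lipschitz in $\lambda$, with polynomial constants. Take a net of admissible tuples in the supremum norm, at resolution $\tau_0/\Lambda^{O(1)}$. Discretizing $\lambda$ shows that its logarithmic size is at most $\tau_0^{-2}$. Thus $\log|\Theta|\le\log|\Phi|+\tau_0^{-2}$.

Some $\theta^*\in\Theta$ has the true encoders, and has critics whose values and gradients are within $\tau_0/2$ of the true ones on the bounded region. For a query at time $t$ in this region,
$$Q^\lambda(s,a)^{1/2}\le tY\ \Longrightarrow\ \theta^*\text{ is awake}\ \Longrightarrow\ Q^\lambda(s,a)^{1/2}\le tY+2.\tag{2}$$

**Completing the Square.** Equivariance says that $w_t=f(s_{t+1})-A_tf(s_t)-B_tu_t$ has a fixed law given the whole past. Therefore, for any policy and any $\lambda$,
$$\mathbb E\Big[\sum_{t'\ge t}\lambda|z_{t'}|^2_{C_{t'}}+|u_{t'}|^2_{D_{t'}}\,\Big|\,s_t\Big]=V^\lambda(s_t)+\mathrm{const}(t,\lambda)+\mathbb E\Big[\sum_{t'\ge t}\ell^\lambda_{t'}\,\Big|\,s_t\Big].\tag{3}$$
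Here $\ell^\lambda_{t'}\ge0$ is the advantage of the abstract action played at time $t'$. In particular, $J(\pi)-J^*\le\mathbb E\sum_t\ell^1_t$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1: Extrapolation

The number $|z|^2_{P_t^\lambda}$ is the optimal cost of the noise-free problem started from $z$. Stack the vectors $D_{t'}^{1/2}u_{t'}$ into $v$. The stacked vectors $C_{t'}^{1/2}z_{t'}$ then have the form $y+Tv$, where the free response $y$ satisfies $|y|^2\le\kappa|z|^2$. Diagonalizing $TT^\top$, with eigenvalues $\mu_r\ge0$, gives
$$|z|^2_{P_t^\lambda}=\min_v\big(|v|^2+\lambda|y+Tv|^2\big)=\sum_ry_r^2\,\frac{\lambda}{1+\lambda\mu_r}.$$
The first derivative of $\lambda/(1+\lambda\mu)$ lies in $[0,1]$, which proves the first claim.

Its $d$-th derivative has absolute value $d!\,\mu^{d-1}(1+\lambda\mu)^{-d-1}\le d!\,\lambda^{1-d}$. The $c_i$ are the Lagrange weights at $\lambda$ for the nodes $\lambda_i$. These nodes lie in $[\lambda/2,\lambda]$ and within $2b\lambda$ of $\lambda$. The interpolation remainder is therefore at most
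$$|y|^2(\lambda/2)^{1-d}(2b\lambda)^d\le\kappa|z|^2(4b)^d.$$
Finally,
$$\sum_i|c_i|\le\sum_{i=1}^d\frac{(2d)^{d-1}}{(i-1)!\,(d-i)!}=\frac{4^{d-1}d^d}{d!}\le(4e)^d\le11^d.\qquad\square$$

### B.2 Proof of Theorem 1: Upper Bound

A query at depth $j$ is an *error* if $\theta^*$ is awake and $|v_{\theta^*}-\hat v|>2\tau_j$. If $\theta^*$ is awake and there is no error, then $|\hat v-\nabla_aQ^\lambda|\le3\tau_j$.

A visited state at time $t$ is *$\lambda$-regular* if $V^\lambda(s)^{1/2}\le tY-1$. By Lemma 1, it is then regular for every smaller weight. The initial state is 1-regular.

**Lemma 2 (Actor).** Let $s$ be a visited state at time $t$, and let $\tau=\tau_j$.

(a) If $Q^\lambda(s,a)^{1/2}\le tY+2$, then $|a|\le U_0$. After any action within distance 1 of $a$, the next state is $\lambda$-regular.

(b) If $s$ is $\lambda$-regular and the depth-$j$ actor with weight $\lambda$ makes no error, its output satisfies $\ell^\lambda(s,a)\le10\beta\tau^2$. The next state is then $\lambda$-regular.

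*Proof.* (a) Since $Q^\lambda\ge|u|^2/L$, we have $|u|\le\sqrt L(HY+2)$. Hence $|a|\le L(|u|+L)\le U_0$. Changing $a$ by at most 1 changes $B_tu$ by at most $L^2$. Since $\|P^\lambda_{t+1}\|\le\kappa$,
$$|z_{t+1}|_{P_{t+1}^\lambda}\le tY+2+\sqrt\kappa\,(L^2+L)\le(t+1)Y-1.$$

(b) Consider a query $(s,a,\lambda')$ at which $\theta^*$ is awake and there is no error. Put $a^+=a-\hat v/\beta$. Smoothness and gradient dominance give
$$\begin{aligned}\ell^{\lambda'}(s,a^+)&\le\ell^{\lambda'}(s,a)-\frac{|\nabla_aQ^{\lambda'}|^2}{2\beta}+\frac{|\hat v-\nabla_aQ^{\lambda'}|^2}{2\beta}\\&\le\Big(1-\frac1{2\beta^2}\Big)\ell^{\lambda'}(s,a)+\frac{9\tau^2}{2\beta}.\end{aligned}\tag{4}$$

We argue by induction over the actor's steps. During the first $I$ steps the weight is 0, and $\ell^0(s,0)\le L^3$. By (4), after $i$ steps,
$$\ell^0\le L^3e^{-i/(2\beta^2)}+9\beta\tau^2.$$
This is at most $10\beta\tau^2$ when $i=I$.

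Each later step raises the weight by at most $\tau^3$, which changes $\ell$ by at most $\beta\tau^3$. Since $\tau\le1/(2\beta^2)$, inequality (4) restores the bound $10\beta\tau^2$.

At each query and each $a^+$, the current critic is thus at most $\max\{L^3,V^\lambda(s)\}+1\le(tY)^2$. By (2), $\theta^*$ is awake at each query. By (a), the projection never acts. This completes the induction, and (a) gives the last claim. $\square$

For a query $x$, let $\vartheta(x)$ be the probability that the rollout in its test contains an error. Put $\vartheta(x)=0$ if the test has no rollout.

**Lemma 3 (Test).** At depth $j$, with $\tau=\tau_j$, we always have $|\hat g-\hat v|\le1/\tau$. If $\theta^*$ is awake at $x$, then
$$\big|\mathbb E[\hat g\mid x]-v_{\theta^*}\big|\le\tau+\vartheta(x)/\tau.$$

*Proof.* Let $W=\sum_i|c_i|$. Both choices of nodes satisfy
$$W\le11\tau^{-1/5},\qquad W\tau_{j+1}^2\le11\tau^{9/5},\qquad d\le1+\log(1/\tau).$$
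Their extrapolation error is at most $\kappa\tau^2$. Observed costs are $\lesssim1$, so $|\hat g|\lesssim d\,\tau^{-4/5}$. This proves the first claim.

For the second, we show that
$$\mathbb E[\hat y\mid x,\xi]=Q^\lambda(s,a+\rho\xi)+\mathrm{const}+R(\xi),\qquad\mathbb E|R(\xi)|\lesssim\tau^{9/5}+d\,\tau^{-1/5}\vartheta(x),\tag{5}$$
where the constant does not depend on $\xi$. If there is no rollout, the only omitted term is $|A_tz+B_tu|^2_{P^\lambda_{t+1}}$. It is zero or $\lesssim\tau^2$, so (5) holds.

Otherwise fix $i$ and $t'$. The heads and tails terms have expectations that sum to
$$\mathbb E\big[\lambda_i|z_{t'}|^2_{C_{t'}}+|u_{t'}|^2_{D_{t'}}\big]-(1-\lambda_i)\,\mathbb E\,\ell^0_{t'} .$$
Here $u_{t'}$ is the abstract action on heads, and $\ell^0_{t'}$ is the action cost on tails. Sum over $t'$, apply (3), and then sum over $i$ with coefficients $c_i$. This gives the identity in (5), with $R$ equal to the extrapolation error plus
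$$\sum_ic_i\sum_{t'>t}\mathbb E\big[\ell^{\lambda_i}_{t'}-(1-\lambda_i)\ell^0_{t'}\big].$$

By (2) and Lemma 2(a), the rollout starts in a $\lambda$-regular state. By Lemma 2(b), each advantage in the last display is at most $10\beta\tau_{j+1}^2$ unless the corresponding rollout contains an error. It is always at most $\beta$. The conditional error probabilities, summed over $i$, $t'$ and the coin and averaged over $\xi$, total at most $2dH\vartheta(x)$. This proves (5).

Multiply (5) by $m\xi/\rho$ and average over $\xi$. The constant vanishes. The first term becomes the vector of central differences, which is within $\sqrt m\,\beta\rho^2$ of the gradient. Hence
$$\big|\mathbb E[\hat g\mid x]-\nabla_aQ^\lambda\big|\lesssim\tau^{6/5}+d\,\tau^{-4/5}\vartheta(x).$$
By the choice of $c$, the left side is at most $\tau/2+\vartheta(x)/\tau$. The net contributes at most another $\tau/2$. $\square$

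**Lemma 4 (Update).** The update (1) keeps $p$ a positive probability distribution. Given a query $x$ at depth $j$, the expected increase of $\log p(\theta^*)$ is at least
$$\tfrac14\tau_j^4\,\mathbf 1[x\text{ is an error}]-\vartheta(x).$$

*Proof.* Write $\tau=\tau_j$. The total weight is preserved because $\sum_\theta p(\theta)\delta_\theta=0$. Since $|\delta_\theta|\le\beta$, each factor in (1) is within $\beta\tau/2\le1/2$ of 1.

Put $\delta=\delta_{\theta^*}$. If $\delta=0$, there is no error and $p(\theta^*)$ does not change. Otherwise $\theta^*$ is awake and
$$\langle\delta,v_{\theta^*}-\hat v\rangle=|\delta|(|\delta|+\tau).$$
By Lemma 3, $\mathbb E\langle\delta,\hat g-\hat v\rangle\ge|\delta|^2-|\delta|\vartheta/\tau$. Using $\log(1+r)\ge r-r^2$ for $|r|\le1/2$, the expected increase is at least
$$\frac{\tau^2}2\Big(|\delta|^2-\frac{|\delta|\vartheta}\tau\Big)-\frac{\tau^4}4\cdot\frac{|\delta|^2}{\tau^2}\ge\frac{\tau^2|\delta|^2}4-\vartheta .$$
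At an error, $|\delta|>\tau$. $\square$

**Completing the Proof.** Fix $p$. Let $E_j$ be the probability that the selection procedure, run to depth $j$, produces a query that exists and is an error.

At depth $j$, the query is selected uniformly from $2H\lceil\tau_j^{-3}\rceil\le\tau_j^{-4}$ positions. The rollout from which a query of depth $j+1$ is selected has the same law as in the test of the depth-$j$ query. A union bound therefore gives
$$\mathbb E\,\vartheta\le\tau_{j+1}^{-4}E_{j+1}\quad\text{at depth }j,$$
where a missing query contributes zero.

At depth $j\ge j_*$, every query has weight at most $(1-b)^{j-j_*}$. At depth $K$ this is at most $\tau_*^2$, so there are no rollouts and $E_{K+1}=0$.

By Lemma 4 and the choice of $\omega_j$, the expected increase of $\log p(\theta^*)$ in one episode is at least
$$\sum_{j=0}^K\omega_j\Big(\tfrac14\tau_j^4E_j-\tau_{j+1}^{-4}E_{j+1}\Big)=\tfrac14\omega_0\tau_0^4E_0 .$$
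The total increase over all episodes is at most $\log|\Theta|$. The distribution $p$ used by $\hat\pi$ thus satisfies
$$\mathbb E\,E_0\le\frac{4\log|\Theta|}{N\omega_0\tau_0^4}.$$

An episode of $\hat\pi$ contains an error with probability at most $\tau_0^{-4}E_0$. By Lemma 2 and (3),
$$\mathbb E\,J(\hat\pi)-J^*\le10H\beta\tau_0^2+H\beta\tau_0^{-4}\,\mathbb E\,E_0\le\frac\varepsilon2+\frac{4\log|\Theta|}{N\omega_0\tau_0^9}.$$

It remains to bound $\omega_0$. We have $\prod_{j\le j_*}\tau_j\ge\tau_0^{10}$, so
$$1/\omega_0\le\prod_{j=0}^K\tau_j^{-9}\le\tau_0^{-90}\,\tau_*^{-9(K-j_*)} .$$
Since $\tau_0\ge\min\{\tau_*,\varepsilon^{10/9}\}$ and $K-j_*=O(\log\Lambda)$, the theorem follows. $\square$

### B.3 Proof of Theorem 2: Lower Bound

Put $\eta=2^{-k-1}$ and $d=\lceil64k^24^kU^2\rceil$. Let $d_1=d+1$ and $d_{t+1}=2d_t+1$. Set $m=d_H$ and $n=2m$, padding shorter vectors with zeros.

**The Regulator.** The state at time $t$ is a pair $(x_t,x_t')\in\mathbb R^{d_t}\times\mathbb R^{d_t}$, starting from $(e_1,0)$. Abstract actions lie in the ball of radius $U$. Only their first $d_t$ coordinates affect the dynamics, and we write $u$ for these:
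$$x_{t+1}=\big(u+x_t,\ \sqrt{1-\eta}\,x_t',\ \sigma\sqrt T\big),\qquad x'_{t+1}=\big(u-x_t,\ \sqrt{1+\eta}\,x_t',\ \sigma'\sqrt{1-T}\big).$$
At each step $T$ is uniform on $[0,1)$ and $\sigma,\sigma'$ are uniform signs, all independent. Every step costs $4^{-k}$ times the squared norm of the whole action. Step $H$ also costs $|x_H'|^2$.

We have $\|A_t\|=\|B_t\|=\sqrt2$, and the noise has mean zero and norm 1. So Assumption 1 holds with $L=4^k$. The squared norms evolve as
$$\begin{aligned}|x_{t+1}|^2&=|u|^2+2\langle u,x_t\rangle+|x_t|^2+(1-\eta)|x_t'|^2+T,\\|x'_{t+1}|^2&=|u|^2-2\langle u,x_t\rangle+|x_t|^2+(1+\eta)|x_t'|^2+1-T.\end{aligned}\tag{6}$$

**Its Optimal Policy.** Ignore the action constraint for now. By (6), the optimal value is $\alpha_t|x_t|^2+\alpha_t'|x_t'|^2$ plus a constant, with $(\alpha_H,\alpha'_H)=(0,1)$.

Write $(\alpha,\alpha')$ for the coefficients at time $t+1$, and put $G=4^{-k}+\alpha+\alpha'$. The optimal action is $\gamma_tx_t$ with $\gamma_t=(\alpha'-\alpha)/G$, and
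$$\alpha_t=\frac{4^{-k}(\alpha+\alpha')+4\alpha\alpha'}{G}\le4^{-k}+4\alpha,\qquad\alpha_t'=(1-\eta)\alpha+(1+\eta)\alpha'\ge\alpha'.$$
Hence $0\le\alpha_t\le1/3$ and $\alpha_t'\ge1$ for all $t$. It follows that $G\ge1$ and $2/5\le\gamma_t\le1$.

Under this policy, (6) gives $|x_t|^2+|x_t'|^2\le4^t$. Its actions therefore have norm at most $2^k\le U$, so it is also optimal under the constraint. By (3), the excess cost of any policy is at least
$$\mathbb E\,|u_1-\gamma_1x_1|^2.\tag{7}$$

**The Actual MDPs.** The state is the list of past actions, each clipped to norm $U$, and past triples $(T_t,\sigma_t,\sigma_t')$. A transition appends the clipped action and a fresh triple. Write $a_t$ for the first $d_t$ coordinates of the clipped action.

Define *reference values* by $(r_1,r_1')=(0,1)$ and
$$\begin{aligned}r_{t+1}&=|a_t|^2+2\sqrt{r_t}\,\langle a_t,e_1\rangle+r_t+(1-\eta)r_t'+T_t,\\r'_{t+1}&=|a_t|^2-2\sqrt{r_t}\,\langle a_t,e_1\rangle+r_t+(1+\eta)r_t'+1-T_t.\end{aligned}$$
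They are nonnegative functions of the state.

Let $\Omega$ be the set of unit vectors whose coordinates $2,\dots,d+1$ are $\pm d^{-1/2}$ and whose other coordinates are zero. For $\omega\in\Omega$ we define $f_\omega(s_t)=(x_t,x_t')$ recursively, starting from $(e_1,0)$. Put $\Delta_t=|x_t|^2-r_t$.

- If $\Delta_t\in\{0,1\}$, the vector $\sqrt{r_t}\,e_1+\Delta_t\omega$ has the same norm as $x_t$. Let $O_t$ be the reflection of $\mathbb R^{d_t}$ that maps it to $x_t$, or the identity if they are equal. Put $\zeta_t=\Delta_t(\eta+2\langle a_t,\omega\rangle)$.
- Otherwise let $O_t=I$ and $\zeta_t=0$.

Obtain $(x_{t+1},x_{t+1}')$ from the regulator with action $u=O_ta_t$, signs $\sigma_t,\sigma_t'$ and
$$T=T_t-\zeta_t\bmod1.$$
Extend $O_t$ by the identity to $\mathbb R^m$. The class $\Phi$ consists of the $2^d$ pairs formed by $f_\omega$ and the encoder $a\mapsto O_ta$.

Given the state and the action, $T$ is uniform and independent of the signs. So $f_\omega$, together with clipping followed by $O_t$, satisfies equivariance of transitions exactly. Let $\mathcal M_\omega$ have the regulator's cost pulled back through these maps. Then $\mathcal M_\omega$ satisfies Assumption 2, and $n,m,\log|\Phi|\le2^{O(k)}U^2$.

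**The Disagreement Disappears.** Adding the two lines of (6) shows by induction that $|x_t|^2+|x_t'|^2=r_t+r_t'$. Thus $|x_t'|^2=r_t'-\Delta_t$.

Let $\mathcal M_0$ have the same transitions and action costs, with final state cost $r_H'$. It does not depend on $\omega$. Its costs agree with those of $\mathcal M_\omega$ in every episode with $\Delta_H=0$.

If $\Delta_t\in\{0,1\}$, then $\langle u,x_t\rangle=\sqrt{r_t}\langle a_t,e_1\rangle+\Delta_t\langle a_t,\omega\rangle$. So (6) gives
$$\Delta_{t+1}=\zeta_t+T-T_t.$$
If also $|\langle a_t,\omega\rangle|\le\eta/2$, then $0\le\zeta_t\le2\eta\Delta_t$, and therefore
$$\Delta_{t+1}=\mathbf 1[T_t<\zeta_t].$$
Since $\Delta_1=1$, we can have $\Delta_H\ne0$ only in one of two cases:

1. $|\langle a_t,\omega\rangle|>\eta/2$ for some $t\le k$.
2. $T_t<2\eta$ for all $t\le k$.

**Indistinguishability.** Run the learner on $\mathcal M_0$, and draw $\omega$ uniformly and independently of this run. By Hoeffding's inequality, each action satisfies
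$$\Pr\big(|\langle a_t,\omega\rangle|>\eta/2\big)\le2e^{-\eta^2d/(8U^2)}\le2e^{-2k^2}.$$
Each episode thus has $\Delta_H\ne0$ with probability at most
$$2ke^{-2k^2}+(2\eta)^k\le2\cdot2^{-k^2}.$$
Couple this run with a run on $\mathcal M_\omega$ using the same randomness. If $N\le2^{k^2-3}$, the two runs coincide with probability at least $3/4$.

Let $\bar a$ be the mean of $a_1$ under the policy output on $\mathcal M_0$. It is independent of $\omega$. Since $O_1\omega=x_1$, bound (7) shows that this policy has excess cost at least $|\bar a-\gamma_1\omega|^2$ in $\mathcal M_\omega$.

If this is below $1/16$, then $\gamma_1\ge2/5$ forces $\bar a\neq0$ and $\langle\bar a/|\bar a|,\omega\rangle^2>1/2$. By Hoeffding's inequality, that has probability at most $2e^{-d/4}\le1/4$.

So with probability at least $1/2$, the policy output on $\mathcal M_\omega$ has excess cost at least $1/16$. For some $\omega$, the expected excess cost is therefore at least $1/32$. $\square$

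### B.4 Proof of Theorem 3: State Abstraction

Let $\tau=\min\{\tau_*,\varepsilon\}$. For $s$ at time $t$ and a sequence $\mathbf a=(a_t,\dots,a_H)$, let $F(s,\mathbf a)$ be its cost in the noise-free regulator started from $f(s)$. This is a quadratic in $\mathbf a$ with Hessian at least $2I/L$.

The first block of its minimizer $\mathbf a^*$ is the optimal action at $s$. If $s$ is 1-regular, then $|\mathbf a^*|^2\le LV^1(s)\le U_0^2$. Because the encoders are the identity, playing $\mathbf a$ has expected cost $F(s,\mathbf a)$ plus a constant.

Use queries $(s,\mathbf a)$ with proposals $\nabla_{\mathbf a}F_\theta$, and call $\theta$ awake if $|f_\theta(s)|\le Z$. Enlarge $\beta$ and the net, keeping polynomial bounds, so that they also control $F$.

The actor starts from $\mathbf a=0$, takes $\lceil\tau^{-3}\rceil$ forecast gradient steps projected onto the ball of radius $U_0$, and plays the first block. At a 1-regular state, each step without an error satisfies
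$$|\mathbf a^+-\mathbf a^*|\le\Big(1-\frac2{L\beta}\Big)|\mathbf a-\mathbf a^*|+\frac{3\tau}\beta .$$
Without errors, the action played thus has $\ell^1\lesssim\tau^2$. By Lemma 2(a), the next state is 1-regular.

To test a query, play the whole sequence $\mathbf a+\xi$, where $\xi$ is a uniformly random signed coordinate vector. Return the total observed cost times $m(H-t+1)\xi$. This estimate has norm $\lesssim1$. It is unbiased for $\nabla_{\mathbf a}F$ because $F$ is quadratic.

Lemma 4 now applies with $\vartheta=0$. Training only at depth 0 gives $\mathbb E\,E_0\le4\log|\Theta|/(N\tau^4)$. As in Appendix B.2,
$$\mathbb E\,J(\hat\pi)-J^*\le\frac\varepsilon2+\frac{4\log|\Theta|}{N\tau^9},$$
which proves the theorem. $\square$
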